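\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TM}{TM}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\diag}{diag}

\title{The cost of low-rank contamination in scatter estimation\\ for matrix-valued elliptical observations}
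\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In this article, we ask how well the scatter matrices of a matrix elliptical distribution can be estimated when every observation may be corrupted. An adversary sees $T$ matrices of size $p\times q$, replaces a fraction $\eps$ of them, and adds to the others perturbations of any size whose ranks sum to at most $kT$. This covers outliers, corrupted rows and columns, and common factors with arbitrary time-varying loadings. Let $p\ge8$ and $n\asymp\min(p,q)$. We construct one estimator of the row scatter matrix whose relative spectral error, up to scale and outside $2j-2$ directions, is of order
\[
\sqrt{\frac{p}{Tn}}+\frac{k+\eps}{\sqrt{jn}}
\]
whenever $p/(Tn)$, $\eps$ and $k/\min(j,n)$ are below an absolute constant. If $n$ is not polynomially bounded in $T$, the first term gains a logarithmic factor. No moments, no eigenvalue conditions and no knowledge of $(k,\eps)$ are needed. For $j$ up to a constant fraction of $p$ we prove a matching lower bound. It holds over orthogonally invariant error laws, and already for Gaussian data when $q\le p$. Its source is a dimension-free coupling theorem: two nondegenerate matrix normal variables can be coupled so that the expected rank of their difference is at most $17$ times their Fisher--Rao distance within that family. We have no efficient algorithm for the general estimator, but a geodesically convex one attains the rate when $\eps=0$ and $j\asymp n\asymp p$.

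\section{Introduction}

The matrix Kendall's tau of \citet{he2022} averages the kernel $DD^\top/\|D\|_F^2$ over differences $D$ of matrix observations. Under ellipticity it has the eigenvectors of the row scatter matrix, and those authors use it to fit a matrix factor model without moment conditions. They name two further goals: robust estimation of a separable covariance matrix, and robust two-dimensional principal component analysis (2D-PCA).

These goals depend on what counts as contamination. In classical robust statistics a few observations are bad and the rest are clean. A matrix can also be partly bad. Each image may carry its own occluding patch, and each panel of returns its own faulty rows or common shocks. Such disturbances have low rank, and they may affect the whole sample. A large enough rank-one perturbation of each observation makes the matrix Kendall's tau as close as one likes to a matrix unrelated to the clean data.

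We therefore measure contamination by rank. Like the matrix elliptical family, rank is preserved by invertible row and column transformations. For vectors, total rank is just the number of altered observations. We show that the scatter matrices can still be learned when the average rank is a small constant fraction of $\min(p,q)$, and we find the price.

\subsection{Literature Review on Related Works}

For vectors under the contamination model of \citet{huber}, \citet{cgr} obtained the minimax operator norm rate $\sqrt{p/T}+\eps$ by maximizing matrix depth. \citet{novikov} gave polynomial-time estimators for elliptical laws under an effective rank condition. Moment-free scatter estimation goes back to \citet{tyler}, and \citet{dumbgen} removed the location by taking differences.

For matrices, \citet{forw} and \citet{hecheng} give nonasymptotic theory for the maximum likelihood estimator from clean Gaussian samples. Kronecker versions of Tyler's estimator were studied by \citet{st} and \citet{sbp}. The closest work on contamination is the matrix minimum covariance determinant estimator of \citet{mrf}. It has a high breakdown point and is consistent at elliptical laws, but it selects a subset of observations, so it needs a clean subset to exist. In factor models, the idiosyncratic scatter is usually estimated after removing pervasive factors and under sparsity \citep{flw}. We know of no earlier minimax theory for separable scatter under either kind of contamination considered here.

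Several ingredients are borrowed. The law of the column space of a Gaussian matrix was studied by \citet{chikuse} and its likelihood by \citet{amr}, and \citet{mpca} used subspaces of individual observations for matrix factor analysis. Our estimator follows the minimum distance principle of \citet{dl}. Expansion was used to analyze Tyler's estimator by \citet{fm}. A gain from $\eps$ to $\eps/\sqrt n$ appears in learning from untrusted batches \citep{qv}, where the members of a batch are independent.

\subsection{Contributions and Paper Organization}

Write $n=\min\{q,\lfloor p/4\rfloor\}$ and suppose that $p/(Tn)$, $\eps$ and $k/\min(j,n)$ are small. Firstly, we give one estimator that attains, simultaneously for all such $j$, the error
\[
\Big(1+\frac{\log n}{\log T}\Big)\sqrt{\frac p{Tn}}+\frac{k+\eps}{\sqrt{jn}}
\]
outside $2j-2$ directions, up to a constant factor. With $k=0$ and $j=1$, a fixed small fraction of arbitrary outliers costs only $\eps/\sqrt n$. Consistent estimation is thus possible for large matrices, although it is impossible for vectors.

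Secondly, we show that, apart from the factor in parentheses, the rate cannot be improved over our class of error laws when $j$ is at most a constant fraction of $p$. The difficult term is $k/\sqrt{jn}$. Coupling two hypotheses row by row gives only $k/(j\sqrt n)$. We prove a general coupling theorem that gains the missing factor $\sqrt j$.

Thirdly, we analyze a penalized estimator defined by a strongly geodesically convex program. It is rate optimal when $\eps=0$ and $j\asymp n\asymp p$.

Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary materials.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\lambda_i$ for the $i$th largest eigenvalue, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The set of $j$-dimensional subspaces of $\RR^p$ is $\Gr(j)$, and $P_U$ is the orthogonal projection onto $U$. The letters $c,C$ denote positive absolute constants that may change between lines.

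\section{Methodology}

We treat the row scatter matrix $\Sigma$. The column scatter matrix $\Omega$ is handled by transposing the data.

\subsection{Rank Contamination}

\begin{definition}
The sample $Y_1,\dots,Y_T\in\RR^{p\times q}$ is a \emph{$(k,\eps)$-contamination} of $X_1,\dots,X_T$ if there is a set $\mathcal I$ of at most $\eps T$ indices such that
\[
\sum_{t\notin\mathcal I}\rank(Y_t-X_t)\le kT .
\]
The number $k\ge0$ need not be an integer.
\end{definition}

An adversary with budget $k$ can rescale $\lfloor k\rfloor$ rows of every observation, so the loss must allow exceptional directions. For positive definite $S$ and $1\le j\le p/2$, let
\[
\eta_j(S,\Sigma)=\log\frac{\lambda_j(S^{-1}\Sigma)}{\lambda_{p+1-j}(S^{-1}\Sigma)} .
\]
This loss ignores the scale of $\Sigma$, which is not identified. Diagonalizing $\Sigma^{-1/2}S\Sigma^{-1/2}$ gives a scalar $s>0$ and a symmetric matrix $\Gamma$ with
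\begin{equation}\label{eq:meaning}
\|\Sigma^{-1/2}(sS-\Gamma)\Sigma^{-1/2}-I\|\le\eta_j(S,\Sigma),\qquad \rank\Gamma\le2j-2 .
\end{equation}
In particular, $\eta_1$ controls the relative spectral error in every direction.

\subsection{Projection Kendall's tau}

Put
\[
n=\min\{q,\lfloor p/4\rfloor\},\qquad N=\lfloor T/2\rfloor,\qquad \delta=\sqrt{p/(Tn)} .
\]
For $t\le N$, let $\cV_t$ be the span of the first $n$ columns of $Y_{2t}-Y_{2t-1}$, and define $\cV_t^0$ in the same way from the clean sample. For a candidate scatter matrix $S$, the \emph{projection Kendall's tau} is
\[
K(S)=\frac1N\sum_{t=1}^NP_{S^{-1/2}\cV_t}.
\]
For $q=1$ and $S=I$, its kernel is the kernel of \citet{he2022}. In general it depends on a difference only through a column space, and so it removes the location, the radius and the column scatter at once.

The average $K(S)$ is too sensitive in low-dimensional directions, so we also look at its terms one subspace at a time. For $j\le p/2$, set
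\[
m=\min(j,n),\qquad m'=\max(j,n),\qquad \ell^*=\log\frac{m'}{p-m'},\qquad w=a_0\sqrt{m/m'}+a_1\delta .
\]
These quantities depend on $j$. Here and below $a_0,a_1,a_2\ge1$ are absolute constants fixed in the proofs. For $U\in\Gr(j)$ and a subspace $\cV$, define the principal angles $\alpha_i\in[0,\pi/2]$ and their transforms by
\[
\cos^2\alpha_i=\lambda_i(P_UP_{\cV}P_U),\qquad \ell_i(\cV,U)=\log\cot^2\alpha_i\in[-\infty,\infty],\qquad i\le m .
\]
With $[x]_w=\max\{-w,\min(x,w)\}$, the clipped kernel is
\[
f(\cV,U)=\frac1m\sum_{i=1}^m\big[\ell_i(\cV,U)-\ell^*\big]_w .
\]

\begin{proposition}\label{prop}
Under Assumption \ref{A} below, the subspaces $\cW_t=\Sigma^{-1/2}\cV_t^0$ are independent and uniform on $\Gr(n)$. Almost surely, if the perturbations of the $t$th pair have total rank $r_t$, then for all $S$ and all $U\in\Gr(j)$,
\[
|f(S^{-1/2}\cV_t,U)-f(S^{-1/2}\cV^0_t,U)|\le\frac{2wr_t}m,\qquad
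\big|\Tr P_U(P_{S^{-1/2}\cV_t}-P_{S^{-1/2}\cV^0_t})\big|\le\min(r_t,n).
\]
\end{proposition}

\subsection{A Minimum Distance Estimator}

Clipping within each matrix limits the effect of low-rank perturbations. We limit the effect of replaced observations by trimming across matrices. For $x\in\RR^N$ with order statistics $x_{(1)}\le\dots\le x_{(N)}$, let
\[
\TM(x)=\frac1N\sum_{t=b+1}^{N-b}x_{(t)},\qquad b=\lfloor N/40\rfloor .
\]
Let $\mu_j$ be the mean of $\TM\big((f(\cW_t,U))_{t\le N}\big)$. By Proposition \ref{prop}, it depends only on $(p,n,T,j)$. Define
\begin{align*}
\tau_j(S,U)&=\TM\big((f(S^{-1/2}\cV_t,U))_{t\le N}\big)-\mu_j,\\
\cD(S)&=\max_{j\le p/2}\ \sup_{U\in\Gr(j)}\ \frac mw\big(|\tau_j(S,U)|-a_2\delta\big)_+ .
\end{align*}
The factor $m/w$ converts a discrepancy into the amount of rank needed to explain it. The estimator $\widehat\Sigma$ is any positive definite matrix with $\cD(\widehat\Sigma)\le\inf_S\cD(S)+\delta$. Since $\cD$ is continuous, a measurable choice can be made among rational matrices. The definition involves neither $k$ nor $\eps$.

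\subsection{A Geodesically Convex Estimator}

Let $Q_t$ be an orthonormal basis matrix of $\cV_t$. For $\gamma>0$, let $\widetilde\Sigma$ minimize
\[
\frac p{Nn}\sum_{t=1}^N\Big\{\log\det(Q_t^\top S^{-1}Q_t)+\frac{\dim\cV_t}p\log\det S\Big\}+\frac\gamma2\|\log S\|_F^2 .
\]
The sum is the Grassmannian likelihood criterion of \citet{amr}. It is convex along the geodesics $S^{1/2}e^{uH}S^{1/2}$ by the Cauchy--Binet formula. The penalty is a squared geodesic distance and is strongly convex. Hence the minimizer exists and is unique. Differentiating along geodesics shows that, for a scalar $a$,
\begin{equation}\label{eq:stationary}
\frac pnK(\widetilde\Sigma)=aI+\gamma\log\widetilde\Sigma .
\end{equation}

\section{Theoretical Analysis}

\begin{assumption}[Orthogonally Invariant Errors]\label{A}
The clean sample is $X_t=M+\Sigma^{1/2}E_t\Omega^{1/2}$, with $\Sigma$ and $\Omega$ positive definite. The $E_t$ are independent, and $OE_tO'$ has the law of $E_t$ for all orthogonal $O,O'$. For $s\ne t$, the difference $E_s-E_t$ has full rank almost surely.
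\end{assumption}

\begin{assumption}[Contamination]\label{B}
The observed sample is a $(k,\eps)$-contamination of the clean sample. It may depend on the whole clean sample and on additional randomness.
\end{assumption}

\begin{assumption}[Sample Size]\label{C}
We have $p\ge8$, $\delta\le c_*$ and $\eps\le c_*$, where $c_*>0$ is a small absolute constant.
\end{assumption}

Assumption \ref{A} covers every continuous matrix elliptical law of \citet{he2022} with positive definite scatter matrices. It also covers the matrix $t$ laws, including the matrix Cauchy law. It places no bound on the condition numbers of $\Sigma$ and $\Omega$.

Our main result bounds all the losses $\eta_j$ at once.

\begin{theorem}\label{th:upper}
Under Assumptions \ref{A}--\ref{C}, with probability at least $1-e^{-p}$,
\[
\eta_j(\widehat\Sigma,\Sigma)\le C\bigg\{\Big(1+\frac{\log n}{\log T}\Big)\sqrt{\frac p{Tn}}+\frac{k+\eps}{\sqrt{jn}}\bigg\}
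\]
for every $j\le p/2$ such that $k\le c_*\min(j,n)$.
\end{theorem}

We note two consequences for the regime in which $n$ is at most a fixed power of $T$.

\emph{Robust 2D-PCA.} Take $k=0$ and $j=1$. By \eqref{eq:meaning} and the Davis--Kahan theorem, the sine of the largest angle between the leading $r$-dimensional eigenspaces of $\widehat\Sigma$ and $\Sigma$ is at most
\[
\frac{C\lambda_1(\Sigma)}{\lambda_r(\Sigma)-\lambda_{r+1}(\Sigma)}\Big(\delta+\frac\eps{\sqrt n}\Big).
\]

\emph{Factor models.} In the matrix elliptical factor model with $k_1\times k_2$ factors, regard the idiosyncratic part as $X_t$. Assumption \ref{B} then holds with $k=\min(k_1,k_2)$ and $\eps=0$. If $1\le k\le c_*n$, the choice $j=\lceil k/c_*\rceil$ recovers the idiosyncratic row scatter outside $O(k)$ directions with error $O(\delta+\sqrt{k/n})$. The factors may be weak or strong, the loadings may change at every date, and both may depend on the noise. No sparsity is used.

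\begin{table}[h]
\centering\small
\caption{Rates for the row scatter matrix. The first two rows concern spectral error. The last concerns $\eta_j$, under the conditions of Theorem \ref{th:upper} and with $n$ polynomial in $T$.}
\begin{tabular}{llll}
\toprule
&Clean data&Contamination&Rate\\
\midrule
\citet{cgr}&elliptical vectors&fraction $\eps$&$\sqrt{p/T}+\eps$\\
\citet{forw}&Gaussian matrices&none&$\sqrt{p/(Tq)}$, up to logarithms\\
Theorem \ref{th:upper}&Assumption \ref{A}&$(k,\eps)$&$\sqrt{p/(Tn)}+(k+\eps)/\sqrt{jn}$\\
\bottomrule
\end{tabular}
\end{table}

To see that the rate is right, we need to know how much rank it takes to turn one distribution into another. A nondegenerate matrix normal law is the law of $M+\Sigma^{1/2}Z\Omega^{1/2}$, where $Z$ has independent $N(0,1)$ entries and $\Sigma,\Omega$ are positive definite. The Fisher--Rao length of a smooth path of such laws is the integral of the standard deviation of its score.

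\begin{theorem}\label{th:coupling}
Suppose two laws on $\RR^{p\times q}$ are joined by a smooth path of nondegenerate matrix normal laws with Fisher--Rao length $\mathcal L$. Then they have a coupling $(X,X')$ with
\[
\EE\rank(X-X')\le17\mathcal L .
\]
\end{theorem}

The constant does not depend on $p$, $q$ or the direction of the path. For instance, for $p\times p$ matrices, the laws of $Z$ and $(1+1/p)Z$ can be coupled at expected rank below $25$. For any smooth parameter of the model, an average rank of $k$ can therefore imitate a change of order $k$ single-observation standard errors.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. If $\delta\le1$, $1\le j\le cp$, $k\ge0$ and $0\le\eps\le1$, then every estimator $S$ satisfies
\[
\sup\ \PP\bigg\{\eta_j(S,\Sigma)\ge c\Big(\sqrt{\frac p{Tn}}+\frac{k+\eps}{\sqrt{jn}}\Big)\bigg\}\ge\frac14 ,
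\]
where the supremum is over Assumptions \ref{A} and \ref{B}. If $k\ge\min(2j,q)$, the threshold can be replaced by any finite number. If $q\le p$, the supremum can be restricted to Gaussian clean data with $M=0$ and $\Omega=I$.
\end{theorem}

Theorems \ref{th:upper} and \ref{th:lower} thus give the minimax rate on their common range whenever $n$ is at most a fixed power of $T$. They also show that the condition $k\le c_*\min(j,n)$ is necessary up to its constant.

The last theorem concerns the convex estimator.

\begin{theorem}\label{th:convex}
Under Assumptions \ref{A}--\ref{C}, with probability at least $1-e^{-p}$, for all $Cp/T\le j\le p/2$,
\[
\min\{1,\eta_j(\widetilde\Sigma,\Sigma)\}\le C\bigg\{\delta+\frac{p(k+\eps n)}{jn}+\gamma\log\frac{\lambda_1(\Sigma)}{\lambda_p(\Sigma)}\bigg\}.
\]
\end{theorem}

When $\eps=0$, $j\asymp n\asymp p$ and $\gamma$ is small enough that the last term is at most $\delta$, the right side is $O(T^{-1/2}+k/p)$. This matches Theorem \ref{th:lower}.

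\section{Conclusion and Discussion}

For large matrices, scatter estimation does not need any clean observation. Within the range of our theorems, each unit of average rank costs a constant number of unidentifiable directions and a bias of order $1/\sqrt{jn}$ in the loss $\eta_j$. Replacing a fraction $\eps$ of the observations costs as much as an average rank of $\eps$.

Three questions remain. First, we do not know whether the factor $1+\log n/\log T$ is needed when $n$ grows faster than every power of $T$. Second, when $q$ is much larger than $p$, the lower bound uses error laws that satisfy Assumption \ref{A} but are not elliptical. For clean Gaussian data the smaller scatter matrix can then be estimated faster \citep{forw}, and we have not found its rate over the elliptical subclass. Third, computing $\widehat\Sigma$ involves a search over subspaces, and $\widetilde\Sigma$ is shown to be optimal only in the regime stated above. The constants have not been optimized, and we report no numerical study.

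\clearpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

The constants are chosen in the order $a_0$, $a_2$, $a_1$, $c_*$. We take $c_*\le1/a_1$, so that $w\le a_0+1$. For this reason the constants $c,C,c_1$ below may depend on $a_0$ but not on $a_1$ or $c_*$. Assumption \ref{C} gives $T\ge4/c_*^2$, so $T$ is large and $T\le3N$. We often use $mm'=jn$, $m\le p/4$ and $m'\le p/2$. The standard matrix inequalities we quote are in \citet{bhatia}.

\section{Proof of Proposition}

\subsection*{Proof of Proposition \ref{prop}}
The matrix $E_{2t}-E_{2t-1}$ has full rank, and its law is invariant on both sides. By right invariance, its kernel almost surely meets the span of the first $n$ columns of $\Omega^{1/2}$ only at zero. So $\dim\cW_t=n$. Left invariance makes $\cW_t$ uniform, and disjoint pairs are independent.

Let $D$ and $D+\Delta$ be the clean and observed $p\times n$ matrices, so that $\rank\Delta\le r_t$. The subspace $D\ker\Delta$ lies in both column spaces and has codimension at most $r_t$ in each. Thus $P_{S^{-1/2}\cV_t}-P_{S^{-1/2}\cV^0_t}$ is a difference of two projections of rank at most $\min(r_t,n)$. This gives the trace bound. By Weyl's inequality, $\ell_{i+r_t}$ for either space is at most $\ell_i$ for the other. The two sums of clipped values therefore differ by at most $2wr_t$. \qed

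\section{Proof of the Main Theorems}

With $c_1$ from Lemma \ref{lem:good}, write
\[
J=J(j)=\min\{\lfloor p/2\rfloor,\ j+\lfloor c_1Nm\rfloor\}.
\]
For $\dim\cV=n$, the Courant--Fischer formula reads
\begin{equation}\label{eq:cf}
\ell_i(\cV,U)=\max_{\cV'\subset\cV,\ \dim\cV'=i}\ \min_{0\ne x\in\cV'}\log\frac{\|P_Ux\|^2}{\|P_{U^\perp}x\|^2}.
\end{equation}
For $U\subset V$ and real $\theta$, put $A_\theta=P_V+e^{-\theta/2}P_{V^\perp}$.

Let $A$ be positive definite, and let $h_1\ge\dots\ge h_p$ be the eigenvalues of $A^2$. Suppose that $U\subset V$ are spanned by its first $j$ and first $J$ eigenvectors and that $h_j\ge e^\theta h_{J+1}$. Then $\|P_UAx\|^2\ge h_j\|P_Ux\|^2$ and $\|P_{U^\perp}Ax\|^2\le h_j\|P_{U^\perp}A_\theta x\|^2$. So \eqref{eq:cf} gives
\begin{equation}\label{eq:top}
\ell_i(A\cV,U)\ge\ell_i(A_\theta\cV,U).
\end{equation}
In the same way, if $U\subset V$ are spanned by the last $j$ and last $J$ eigenvectors and $h_{p-J}\ge e^\theta h_{p+1-j}$, then
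\begin{equation}\label{eq:bottom}
\ell_i(A\cV,U)\le\ell_i(A_{-\theta}\cV,U).
\end{equation}

\subsection*{Proof of Theorem \ref{th:upper}: Convergence rate of $\widehat\Sigma$}

We work on the event of Lemma \ref{lem:good}, which involves only the clean data. For each $S$ there is an orthogonal $O$ with $S^{-1/2}=O(\Sigma^{-1/2}S\Sigma^{-1/2})^{-1/2}\Sigma^{-1/2}$. The supremum over $U$ in $\cD$ absorbs $O$, so we may assume that $\Sigma=I$. Put
\[
\beta_j=(k+\eps)w/m,\qquad x_t=f(\cW_t,U),
\]
and note that $1/\sqrt{jn}\le w/m$. At most $\eps T$ pairs meet $\mathcal I$, and the other pairs satisfy $\sum_tr_t\le3kN$.

\emph{Step 1: the estimator fits the data.} Apply Proposition \ref{prop}, Lemma \ref{lem:tm}(c) in both directions, and Lemma \ref{lem:good}(i),(ii). For all $j$ and $U$,
\[
|\tau_j(I,U)|\le C\delta+6kw/m+C\eps\big(\delta+1/\sqrt{jn}\big)\le a_2\delta+C\beta_j ,
\]
where the second inequality fixes $a_2$. Hence $\cD(I)\le C(k+\eps)$, and the definition of $\widehat\Sigma$ gives
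\begin{equation}\label{eq:fit}
|\tau_j(\widehat\Sigma,U)|\le C(\delta+\beta_j)\qquad\text{for all $j\le p/2$ and $U\in\Gr(j)$.}
\end{equation}

\emph{Step 2: the spectrum has no large gap.} Take $A=\widehat\Sigma^{-1/2}$, and let $j$ satisfy $k\le c_*m$. Put $\theta=\theta_j=C_1(\delta+\beta_j)$, with $C_1$ chosen below independently of $a_1$ and $c_*$. Taking $a_1\ge4C_1$ and then $c_*$ small ensures $\theta\le\min(1,w/2)$. We claim that
\begin{equation}\label{eq:gap}
\log\frac{h_j}{h_{J+1}}\le\theta_j,\qquad\log\frac{h_{p-J}}{h_{p+1-j}}\le\theta_j .
\end{equation}

Suppose the first inequality fails. Choose $U\subset V$ as in \eqref{eq:top} and let $x'_t=f(A_\theta\cW_t,U)$. A value within $w/2$ of $\ell^*$ is not clipped after a shift of at most $\theta$. Lemma \ref{lem:gain} therefore gives
\[
0\le x_t'-x_t\le\theta,\qquad\frac1N\sum_t(x_t'-x_t)\ge\frac\theta7
\]
for generic $U$, and by continuity for all $U\subset V$. By Lemma \ref{lem:tm}(b), $\TM(x')\ge\TM(x)+\theta/12$.

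For pairs that avoid $\mathcal I$, Proposition \ref{prop} and \eqref{eq:top} give $f(A\cV_t,U)\ge x'_t-2wr_t/m$. Lemma \ref{lem:tm}(c) and Lemma \ref{lem:good}(i),(ii) now yield
\[
\tau_j(\widehat\Sigma,U)\ge\frac\theta{12}-C\delta-\frac{6kw}m-C\eps\Big(\delta+\frac1{\sqrt{jn}}+\theta\Big)\ge\frac\theta{24}-C(\delta+\beta_j).
\]
For large $C_1$ this contradicts \eqref{eq:fit}. The second inequality in \eqref{eq:gap} follows from the same argument with \eqref{eq:bottom}, $A_{-\theta}$ and reversed signs.

\emph{Step 3: iteration.} Set $j_1=j$ and $j_{l+1}=J(j_l)+1$, and stop at the first $l$ with $J(j_l)=\lfloor p/2\rfloor$. The condition on $k$ holds at every $j_l$. Since $h_{\lfloor p/2\rfloor+1}\le h_{p-\lfloor p/2\rfloor}$, summing \eqref{eq:gap} gives
\[
\eta_j(\widehat\Sigma,I)\le2\sum_l\theta_{j_l}\le C\sum_l\Big(\delta+\frac{k+\eps}{\sqrt{j_ln}}\Big).
\]
Here we used $a_1(k+\eps)/m\le2a_1c_*\le2$.

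For small $c_*$ we have $c_1Nn\ge p$ and $c_1N\ge\sqrt T$. So the iteration stops as soon as $j_l\ge n$, and before it stops $j_{l+1}\ge\sqrt T\,j_l$. There are therefore at most $2+2\log n/\log T$ terms, and $\sum_lj_l^{-1/2}\le Cj^{-1/2}$. \qed

\subsection*{Proof of Theorem \ref{th:coupling}: Coupling at low rank}

Let $\cG$ be the class of continuous $g:\RR^{p\times q}\to\RR$ with $|g(A)-g(B)|\le\rank(A-B)$ for all $A,B$. Let $Z$ be a standard Gaussian matrix and set
\[
L=\sup_{g\in\cG}\|\EE[g(Z)Z]\|_F .
\]
Each $g\in\cG$ has oscillation at most $\min(p,q)$, so $L<\infty$. The main point is that $L\le12$. We write $g_r$ for the degree $r$ part of the Hermite expansion of $g$, and $\|\cdot\|_2$ for the Gaussian $L^2$ norm.

\emph{Step 1: $L$ controls every degree.} Fix $g\in\cG$ and let $G(A)=\EE g((A+Z)/\sqrt2)$. Gaussian integration by parts gives $\nabla G(A)=\EE[g((A+Z)/\sqrt2)Z]$. The function $Z\mapsto g((A+Z)/\sqrt2)$ lies in $\cG$, so $\|\nabla G\|_F\le L$ everywhere. By Mehler's formula, $G=\sum_r2^{-r/2}g_r$. Hence
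\begin{equation}\label{eq:levels}
\sum_{r\ge1}r2^{-r}\|g_r\|_2^2=\EE\|\nabla G(Z)\|_F^2\le L^2 .
\end{equation}

\emph{Step 2: a random rank-one perturbation.} Let $H=\sum_is_iu_iv_i^\top$ be a singular value decomposition of a matrix with $\sum_is_i^2=1$. With independent uniform signs $\xi_i$, independent of $Z$, put
\[
\Delta=\frac16\Big(\sum_i\xi_i\sqrt{s_i}\,u_i\Big)\Big(\sum_i\xi_i\sqrt{s_i}\,v_i\Big)^\top .
\]
Then $\rank\Delta=1$ and $\EE\Delta=H/6$. The density of $Z+\Delta$ with respect to the law of $Z$ is the finite mixture $\varphi(z)=\EE\exp(\langle\Delta,z\rangle-\|\Delta\|_F^2/2)$. Its degree one part is $\langle H,z\rangle/6$.

Let $\Delta'$ be an independent copy of $\Delta$. The standard Hermite formula for Gaussian mixtures \citep[see][]{kwb} gives
\[
\|\varphi_r\|_2^2=\frac{\EE\langle\Delta,\Delta'\rangle^r}{r!}=\frac{\EE(\sum_is_i\xi_i\xi_i')^{2r}}{36^r\,r!}\le\frac{(2r-1)!!}{36^r\,r!}\le18^{-r}.
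\]
The first inequality bounds the moments of a Rademacher sum by Gaussian moments. By Cauchy--Schwarz and \eqref{eq:levels},
\[
\Big|\sum_{r\ge2}\EE[\varphi_r(Z)g_r(Z)]\Big|\le L\Big(\sum_{r\ge2}\frac{9^{-r}}2\Big)^{1/2}=\frac L{12}.
\]
Since $\Delta$ has rank one,
\[
1\ge\EE g(Z+\Delta)-\EE g(Z)\ge\frac16\langle H,\EE[g(Z)Z]\rangle-\frac L{12}.
\]
Taking the supremum over $H$ and $g$ gives $1\ge L/6-L/12$, that is, $L\le12$. Then \eqref{eq:levels} gives $\|g_1\|_2^2+\|g_2\|_2^2\le288<17^2$ for every $g\in\cG$.

\emph{Step 3: integration along the path.} Write the path as $X_u=M_u+\Sigma_u^{1/2}Z\Omega_u^{1/2}$. For $g\in\cG$, the function $Z\mapsto g(X_u)$ also lies in $\cG$. The score at $u$ is a centered polynomial of degree at most two in $Z$. So $|\frac d{du}\EE g(X_u)|$ is at most $17$ times the standard deviation of the score. The means of $g$ under the two end laws thus differ by at most $17\mathcal L$.

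\emph{Step 4: duality.} For $R>0$ let $d_R(A,B)=\min_\Gamma\{\rank\Gamma+R\|A-B-\Gamma\|_F\}$. This is a bounded continuous metric, and it increases to $\rank(A-B)$ as $R\to\infty$. Its $1$-Lipschitz functions belong to $\cG$. By the Kantorovich--Rubinstein theorem \citep[Theorem 1.14]{villani}, there is a coupling $\pi_R$ with $\int d_R\,d\pi_R\le17\mathcal L$. The couplings are tight, so a subsequence converges weakly to a coupling $\pi$ as $R\to\infty$. By monotonicity in $R$, $\int d_R\,d\pi\le17\mathcal L$ for each fixed $R$. Monotone convergence finishes the proof. \qed

\subsection*{Proof of Theorem \ref{th:lower}: Minimax lower bound}

We have $\eta_j(S,S')=\log\lambda_j(S^{-1}S')+\log\lambda_j(S'^{-1}S)$. Applying the Courant--Fischer formula to ratios of quadratic forms gives
\begin{equation}\label{eq:triangle}
\eta_{2j-1}(\Sigma,\Sigma')\le\eta_j(S,\Sigma)+\eta_j(S,\Sigma').
\end{equation}
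Let $q_0=\min(p,q)\le6n$, and let $Z_t$ be independent standard Gaussian $p\times q_0$ matrices. If $q\le p$, we use $X_t=\Sigma^{1/2}Z_t$. If $q>p$, we use $X_t=\Sigma^{1/2}Z_tO_t$, where the $O_t$ are independent uniform $p\times q$ matrices with orthonormal rows. Both satisfy Assumption \ref{A}. Multiplying by $O_t$ increases neither ranks nor divergences, so it suffices to consider $\Sigma^{1/2}Z_t$. We treat the three terms separately.

\emph{The term in $k$.} Let $\Sigma_\theta=\diag(e^\theta I_{2j},I_{p-2j})$, so that $\eta_{2j-1}(I,\Sigma_\theta)=\theta$. The score along this path has variance $jq_0$, so the path from $0$ to $\theta$ has length $\theta\sqrt{jq_0}$. Take $\theta=k/(34\sqrt{jq_0})$ and apply Theorem \ref{th:coupling} independently to each observation. By Markov's inequality, the two samples differ by total rank at most $kT$ with probability at least $1/2$.

Under $\Sigma=I$, let the adversary substitute the coupled sample on this event. Under $\Sigma_\theta$, let it do nothing. The observed samples then agree with probability at least $1/2$. By \eqref{eq:triangle}, under one of the two hypotheses the loss is at least $\theta/2$ with probability at least $1/4$.

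If $k\ge\min(2j,q)$, the adversary can simply multiply the first $2j$ rows by $e^{\theta/2}$, for any $\theta$. This proves the claim about arbitrary thresholds.

\emph{The term in $\eps$.} Total variation distance is at most half the Fisher--Rao length. For $\theta=\eps/\sqrt{jq_0}$, a maximal coupling changes each observation with probability at most $\eps/2$. The preceding argument applies again.

\emph{The term $\delta$.} Let $r=\lfloor p/2\rfloor$. Independent uniform projections $P,P'$ of rank $r$ satisfy $\EE\|PP'\|_F^2\le r/2$. By \eqref{eq:conc} below, $\|PP'\|_F^2>0.64r$ has probability at most $2e^{-cp^2}$. The condition on $j$ forces $p$ to be large. A union bound therefore gives at least $e^{cp^2}$ projections with $\|PP'\|_F^2\le0.64r$ for each pair.

For such a pair, at least $r/5$ of the squared cosines of the principal angles are at most $0.8$. Let $0<\theta\le1$. On the span of the corresponding principal vectors in the range of $P$, the ratio of the quadratic forms of $I+\theta P$ and $I+\theta P'$ is at least $1+\theta/9$. The same holds with $P,P'$ exchanged. So $\eta_{2j-1}(I+\theta P,I+\theta P')\ge\theta/5$ if $2j\le r/5$.

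The Kullback--Leibler divergence between the two clean samples is at most $CTq_0p\theta^2$. If $\theta$ is a small multiple of $\delta$, this is a small multiple of $p^2$. Fano's inequality and \eqref{eq:triangle} show that, for some member of the family, the loss is at least $\theta/10$ with probability at least $1/4$. \qed

\subsection*{Proof of Theorem \ref{th:convex}: Convergence rate of $\widetilde\Sigma$}

We work on the event of Lemma \ref{lem:good}. Write $\widetilde\Sigma^{-1/2}\Sigma^{1/2}=OA$ with $O$ orthogonal and $A$ positive definite. The hypotheses give $J=\lfloor p/2\rfloor$. Let $U_+$ and $U_-$ be spanned by the first and last $j$ eigenvectors of $A$, and put
\[
\theta_+=\min\{1,\log(h_j/h_{J+1})\},\qquad\theta_-=\min\{1,\log(h_{p-J}/h_{p+1-j})\}.
\]
Then $\theta_++\theta_-\ge\min\{1,\eta_j(\widetilde\Sigma,\Sigma)\}$.

We have $\cos^2\alpha=e^\ell/(1+e^\ell)$, and this function has slope at least $cm'/p$ on $|\ell-\ell^*|\le w/2+1$. By Lemma \ref{lem:gain} and continuity, applying $A_{\theta_+}$ raises $N^{-1}\sum_t\Tr(P_{U_+}P_{\cW_t})$ by at least $c\theta_+jn/p$. Likewise, applying $A_{-\theta_-}$ lowers the average for $U_-$ by at least $c\theta_-jn/p$. Combining this with \eqref{eq:top}, \eqref{eq:bottom}, Lemma \ref{lem:good}(iv) and Proposition \ref{prop} gives
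\begin{equation}\label{eq:convexgain}
\frac p{jn}\Tr\big\{(P_{OU_+}-P_{OU_-})K(\widetilde\Sigma)\big\}\ge c(\theta_++\theta_-)-C\delta-\frac{Cp(k+\eps n)}{jn}.
\end{equation}

Next, $O^\top\widetilde\Sigma O=A^{-1}\Sigma A^{-1}$. For a unit vector $x\in OU_+$, Jensen's inequality gives
\[
x^\top(\log\widetilde\Sigma)x\le\log(x^\top\widetilde\Sigma x)\le\log(\lambda_1(\Sigma)/h_j).
\]
For a unit vector $x\in OU_-$, it gives
\[
x^\top(\log\widetilde\Sigma)x\ge-\log(x^\top\widetilde\Sigma^{-1}x)\ge\log(\lambda_p(\Sigma)/h_{p+1-j}).
\]
By \eqref{eq:stationary}, the left side of \eqref{eq:convexgain} is therefore at most $\gamma\log\{\lambda_1(\Sigma)/\lambda_p(\Sigma)\}$. \qed

\section{Technical Lemmas}

Let $\alpha(U)=(\alpha_{ti})\in\RR^{Nm}$ collect the principal angles between $U\in\Gr(j)$ and $\cW_1,\dots,\cW_N$, and write $\ell_{ti}=\ell_i(\cW_t,U)$. Call a pair $(t,i)$ \emph{central} if $|\ell_{ti}-\ell^*|\le w/2$. Call $U$ \emph{generic} if all its angles lie in $(0,\pi/2)$. Generic subspaces are dense, and a fixed $U$ is generic almost surely.

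For generic $U$, the principal vectors in $\cW_t$ are $y_{ti}=\cos\alpha_{ti}\,u_{ti}+\sin\alpha_{ti}\,z_{ti}$. For each $t$, the $u_{ti}\in U$ are orthonormal, and so are the $z_{ti}\in U^\perp$. We have
\begin{equation}\label{eq:svd}
P_{U^\perp}P_{\cW_t}P_U=\sum_{i\le m}\sin\alpha_{ti}\cos\alpha_{ti}\,z_{ti}u_{ti}^\top .
\end{equation}
Let $\Pi_t(U)=\sum_iz_{ti}z_{ti}^\top$ be the projection onto the range of this matrix.

We use two standard facts. If $F$ is a $\Lambda$-Lipschitz function, in Frobenius norm, of any number of independent uniform $d\times r$ orthonormal frames with $r<d$ and $d\ge4$, then
\begin{equation}\label{eq:conc}
\PP(|F-\EE F|>u)\le2\exp(-cdu^2/\Lambda^2)
\end{equation}
\citep[Theorem 5.17]{meckes}. Also, for $0<u\le1$, the set $\Gr(j)$ has a $u$-net of size at most $(C/u)^{jp}$ in the metric $\|P_U-P_{U'}\|$. This follows from the volume bound for the spectral norm ball of $\RR^{p\times j}$.

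\begin{lemma}\label{lem:uniform}
Let $\Phi:\RR^{Nm}\to\RR$ be $\Lambda$-Lipschitz, and let $\bar\Phi=\EE\Phi(\alpha(U))$, which does not depend on $U$. For each $U$, $\|\Phi(\alpha(U))-\bar\Phi\|_{\psi_2}\le C\Lambda/\sqrt p$. With probability at least $1-e^{-2jp}$,
\[
\sup_{U\in\Gr(j)}|\Phi(\alpha(U))-\bar\Phi|\le C\Lambda\sqrt j .
\]
\end{lemma}

\begin{proof}
If $Q$ is an orthonormal frame for $\cW_t$, the cosines and sines of the angles are singular values of $P_UQ$ and $P_{U^\perp}Q$. By Mirsky's inequality, the vector of angles is a $C$-Lipschitz function of $Q$. The first claim follows from \eqref{eq:conc}.

For increments we adapt the rotation argument of \citet{pisier}. By uniform approximation we may take $\Phi$ smooth. Join two fixed subspaces $U_0,U_1$ by the path $U_s$ that rotates their principal vectors at constant speed. Then $\frac d{ds}P_{U_s}=\Xi_s+\Xi_s^\top$, where $\Xi_s=P_{U_s^\perp}\Xi_sP_{U_s}$ and $\|\Xi_s\|\le\frac\pi2\|P_{U_0}-P_{U_1}\|$.

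At a fixed $s$, the angles are almost surely distinct and in $(0,\pi/2)$. First order perturbation of eigenvalues gives $\frac d{ds}\cos^2\alpha_{ti}=2y_{ti}^\top\Xi_sy_{ti}$, and therefore
\[
\frac d{ds}\Phi(\alpha(U_s))=-\sum_{t,i}\partial_{ti}\Phi\cdot z_{ti}^\top\Xi_su_{ti}.
\]
Condition on all the angles and all the $u_{ti}$. Each $\cW_t$ is invariant in law under orthogonal maps of $U_s^\perp$. So the frames $(z_{ti})_{i\le m}$ are conditionally independent and uniform in $U_s^\perp$, whose dimension is at least $p/2$. The derivative is a centered linear function of these frames with Lipschitz constant at most $\Lambda\|\Xi_s\|$. Applying \eqref{eq:conc} and integrating over $s$ gives
\[
\|\Phi(\alpha(U_0))-\Phi(\alpha(U_1))\|_{\psi_2}\le C\Lambda p^{-1/2}\|P_{U_0}-P_{U_1}\|.
\]
The entropy integral of $\Gr(j)$ is at most $C\sqrt{jp}$. By Dudley's inequality \citep[Theorem 8.1.6]{vershynin}, the oscillation of the process is at most $C\Lambda p^{-1/2}(\sqrt{jp}+u)$ with probability at least $1-2e^{-u^2}$. Take $u=2\sqrt{jp}$, and use the first claim at one fixed $U$.
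\end{proof}

\begin{lemma}\label{lem:width}
For each $t$ and each fixed $U$, $\ \EE\,m^{-1}\sum_i|\ell_{ti}-\ell^*|\le C\sqrt{m/m'}$.
\end{lemma}

\begin{proof}
Let $Z$ be a standard Gaussian $d\times m$ matrix with $d\ge m$, and let $x_i$ be the eigenvalues of $Z^\top Z/d$. Put $\phi(x)=x-1-\log x$. Bartlett's decomposition and the bound $-\EE\log(\chi_r^2/r)\le2/r$ give
\[
\EE\sum_i\phi(x_i)=-\EE\log\det\frac{Z^\top Z}d\le\sum_{i=0}^{m-1}\Big(\log\frac d{d-i}+\frac2{d-i}\Big)\le\frac{12m^2}d .
\]
The last step is a termwise bound if $m\le d/2$, and otherwise the sum is at most $3d$. Since $|\log x|\le C(\sqrt{\phi(x)}+\phi(x))$, we get $\EE\,m^{-1}\sum_i|\log x_i|\le C\sqrt{m/d}$.

The angles have the same law as those between a uniform $m$-dimensional subspace and a fixed $m'$-dimensional one. By \eqref{eq:cf}, the numbers $e^{\ell_{ti}-\ell^*}$ are thus distributed as the eigenvalues of $B_2^{-1}B_1$, where $B_1,B_2$ have the form $Z^\top Z/d$ with $d=m'$ and $d=p-m'\ge m'$. Horn's log-majorization for products gives
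\[
\sum_i|\log\lambda_i(B_2^{-1}B_1)|\le\sum_i|\log\lambda_i(B_1)|+\sum_i|\log\lambda_i(B_2)| ,
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:good}
For suitable $a_0,c_1>0$, all large $a_1$ and sufficiently small $c_*$, the following hold with probability at least $1-e^{-p}$, for all $j\le p/2$ and all $U,U'\in\Gr(j)$. Write $x_t=f(\cW_t,U)$, and let $\nu_j$ be the mean of $x_t$ for a fixed $U$.
\begin{enumerate}
\item[(i)] $|\TM(x)-\mu_j|\le C\delta$.
\item[(ii)] $N^{-1}\sum_t|x_t-\nu_j|\le C(\delta+1/\sqrt{jn})$.
\item[(iii)] At most $Nm/1000$ pairs $(t,i)$ are not central.
\item[(iv)] $\frac p{Njn}\big|\sum_t\Tr\{(P_U-P_{U'})P_{\cW_t}\}\big|\le C\delta$.
\item[(v)] If $U$ is generic, $U\subset V$ and $\dim V=J(j)$, then $\sum_t\Tr(P_{V^\perp}\Pi_t(U))\ge0.36\,Nm$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that, for fixed $j$, each statement fails with probability at most $e^{-2jp}$. This suffices because $5\sum_je^{-2jp}\le e^{-p}$.

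If $\ell=\log\cot^2\alpha$ and $|\ell-\ell^*|\le w$, then
\begin{equation}\label{eq:sincos}
\sin\alpha\cos\alpha=\frac1{2\cosh(\ell/2)}\ge c\sqrt{m'/p},\qquad\Big|\frac{d\ell}{d\alpha}\Big|=\frac2{\sin\alpha\cos\alpha}\le C\sqrt{p/m'} .
\end{equation}
Consider the three quantities
\[
\TM(x),\qquad\frac1N\sum_t|x_t-\nu_j|,\qquad\frac1{Nm}\sum_{t,i}\big|[\ell_{ti}-\ell^*]_w\big| .
\]
By \eqref{eq:sincos} and Lemma \ref{lem:tm}(a), each is a $C\sqrt{p/(Njn)}$-Lipschitz function of $\alpha(U)$. By Lemma \ref{lem:uniform}, each is uniformly within $C\delta$ of its mean. This proves (i). The first claim of that lemma, applied to one $x_t$, gives $\EE|x_t-\nu_j|\le C/\sqrt{jn}$, which proves (ii).

By Lemma \ref{lem:width}, the third quantity is at most $C_0\sqrt{m/m'}+C\delta$, where $C_0$ does not depend on $a_0$. Each pair that is not central contributes at least $w/2$ to its sum. So (iii) holds if $a_0\ge2000C_0$ and $a_1\ge2000C$.

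For (iv), apply Lemma \ref{lem:uniform} to $\Phi=(\frac p{Njn}\sum_{t,i}\cos^2\alpha_{ti})^{1/2}$, whose mean is at most one, and square.

It remains to prove (v). Take a $\rho$-net of $\Gr(j)$, where $\rho$ is a small multiple of $\sqrt{m'/p}$, and a $0.01$-net of $\Gr(J-j)$. Fix points $U_0,V_0$ of these nets. The $\Pi_t(U_0)$ are independent uniform projections of rank $m$ in $U_0^\perp$. Hence
\[
\EE\|P_{V_0}\Pi_t(U_0)\|_F^2\le m\,\frac{J-j}{p-j}\le\frac m2 .
\]
By \eqref{eq:conc}, except with probability $2e^{-cpNm}$,
\begin{equation}\label{eq:net}
\Big(\frac1{Nm}\sum_t\|P_{V_0}\Pi_t(U_0)\|_F^2\Big)^{1/2}\le0.72 .
\end{equation}
Since $jp/m'=mp/n\le3\delta^2Nm$, the logarithm of the number of pairs $(U_0,V_0)$ is at most
\[
Cjp\log(Cp/m')+Cp(J-j)\le C(\delta^2+c_1)\,pNm .
\]
Also $j\le3\delta^2Nm$. So, for small $c_1$ and $c_*$, the bound \eqref{eq:net} holds on both nets except with probability $e^{-2jp}$.

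Now let $U\subset V$ be as in (v), and put $V'=V\cap U^\perp$. Let $U_0,V_0$ be net points close to $U,V'$. The matrices \eqref{eq:svd} for $U$ and $U_0$ differ by at most $2\rho$ in norm. For a central pair, the singular value in \eqref{eq:svd} is at least $c\sqrt{m'/p}$ by \eqref{eq:sincos}. With our choice of $\rho$, the vector $z_{ti}$ is then within $0.01$ of the range of $\Pi_t(U_0)$. Using (iii) for the other pairs,
\[
\frac1{Nm}\sum_t\|(I-\Pi_t(U_0))\Pi_t(U)\|_F^2\le0.0011 .
\]
Moreover,
\[
\|P_V\Pi_t(U)\|_F=\|P_{V'}\Pi_t(U)\|_F\le\|P_{V_0}\Pi_t(U_0)\|_F+0.01\sqrt m+\|(I-\Pi_t(U_0))\Pi_t(U)\|_F .
\]
Minkowski's inequality gives $\sum_t\|P_V\Pi_t(U)\|_F^2\le(0.72+0.01+0.04)^2Nm\le0.64\,Nm$, which proves (v).
\end{proof}

\begin{lemma}\label{lem:gain}
On the event of Lemma \ref{lem:good}, let $U\in\Gr(j)$ be generic, $U\subset V$, $\dim V=J(j)$ and $0\le\theta\le1$. For either sign, the numbers $d_{ti}=\pm\{\ell_i(A_{\pm\theta}\cW_t,U)-\ell_{ti}\}$ satisfy
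\[
0\le d_{ti}\le\theta,\qquad\frac1{Nm}\sum_{(t,i)\ \mathrm{central}}d_{ti}\ge\frac\theta7 .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:cf}. For the second, fix $t$. As $\cW_t\cap U=\{0\}$, we can choose a basis matrix $Q$ of $\cW_t$ such that $P_{U^\perp}Q$ has orthonormal columns. Put $W=P_UQ$ and $B=Q^\top P_{V^\perp}Q$, so that $0\preceq B\preceq I$. By \eqref{eq:cf}, the numbers $\exp\ell_i(A_{\pm\theta}\cW_t,U)$ are the $m$ nonzero eigenvalues of
\[
W\{I-(1-e^{\mp\theta})B\}^{-1}W^\top .
\]
Let $R$ be the $n\times m$ matrix of right singular vectors of $W$ with nonzero singular values. The columns of $P_{U^\perp}QR$ are the vectors $z_{ti}$, so $\Tr(R^\top BR)=\Tr(P_{V^\perp}\Pi_t(U))$. Comparing products of eigenvalues gives
\[
\sum_id_{ti}=\pm\log\det\big(R^\top\{I-(1-e^{\mp\theta})B\}^{-1}R\big).
\]
Put $s=1-e^{-\theta}\ge0.63\,\theta$. For the upper sign, use $(I-sB)^{-1}\succeq I+sB$ and $\log(1+x)\ge x\log2$ on $[0,1]$. For the lower sign, use $\{I+(e^\theta-1)B\}^{-1}\preceq I-sB$ and $\log(1-x)\le-x$. In both cases
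\[
\sum_id_{ti}\ge0.4\,\theta\,\Tr(P_{V^\perp}\Pi_t(U)).
\]
Sum over $t$ and use Lemma \ref{lem:good}(v), then remove the pairs that are not central using Lemma \ref{lem:good}(iii). What remains is at least $(0.144-0.001)\theta Nm\ge\theta Nm/7$.
\end{proof}

\begin{lemma}\label{lem:tm}
Let $x,y\in\RR^N$.
\begin{enumerate}
\item[(a)] The map $\TM$ is odd and nondecreasing in each coordinate, and $|\TM(x)-\TM(y)|\le N^{-1}\sum_t|x_t-y_t|$.
\item[(b)] If $0\le y_t-x_t\le\theta$ for all $t$, then $\TM(y)-\TM(x)\ge N^{-1}\sum_t(y_t-x_t)-\theta/20$.
\item[(c)] Let Assumption \ref{C} hold and let $d_t\ge0$. If $y_t\ge x_t-d_t$ for all but at most $\eps T$ indices, then for every real $\nu$,
\[
\TM(y)\ge\TM(x)-\frac1N\sum_td_t-\frac{C\eps}N\sum_t|x_t-\nu| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Sorting is monotone and is a contraction in $\ell_1$, which gives (a). In (b), each order statistic increases by at most $\theta$, and at most $N/20$ of them are trimmed.

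For (c), by (a) it suffices to treat the case in which $y$ and $x$ differ in only $r\le\eps T\le b/2$ coordinates. Then $y_{(t)}\ge x_{(t-r)}$, so
\[
\TM(x)-\TM(y)\le\frac rN\big(x_{(N-b)}-x_{(b+1-r)}\big).
\]
At least $b/2$ coordinates of $x$ are at least $x_{(N-b)}$, and at least $b/2$ are at most $x_{(b+1-r)}$. The difference in parentheses is therefore at most $(2/b)\sum_t|x_t-\nu|$. Since $r\le3\eps N$ and $b\ge N/80$, the claim follows.
\end{proof}

\end{document}
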